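\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}

\title{Maximal fairness, cell by cell:\\ which parts of separation and sufficiency can be combined}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The impossibility theorem of algorithmic fairness says that separation (equal error rates) conflicts with sufficiency (equal predictive values). With $k$ classes, these criteria consist of $2k^2$ individual parities. We determine which sets of them can be attained by arbitrarily accurate classifiers that still make every kind of error. Each set partitions the confusion matrix into \emph{blocks}. For two groups with generic base rates, with the classes sorted by base-rate ratio, a set is attainable exactly when no block lies strictly on one side of the diagonal. It is attainable for all base rates and any number of groups exactly when every block meets the diagonal. The maximal sets of the second kind are described by rooted forests, and we find the exact order of their accuracy cost under post-processing. Without the accuracy requirement, as in the definition of Defrance and De Bie, deciding whether a set is possible is NP-hard for two groups and $\exists\R$-hard for three or more. For two classes we classify the maximal possible sets among \emph{all} ratios of linear statistics. They form two geometric families, whatever the number of groups.
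\end{abstract}

\section{Introduction}

The dispute over the COMPAS risk score \cite{angwin} set two demands against each other. People with the same outcome should have the same chances of each prediction in every group. People with the same prediction should have the same chances of each outcome in every group. These demands are called \emph{separation}, or equalized odds, and \emph{sufficiency}. When base rates differ, they can only be met together in degenerate cases \cite{chouldechova,kmr,bhn}.

Defrance and De Bie \cite{dd23} asked for the positive counterpart of this theorem: which combinations of fairness measures can be satisfied, and which of those are maximal? For two classes, two groups and a list of seven measures, they found twelve maximal combinations by solving each case. They left open other measures, more classes, more groups, methods for imposing a combination, and its effect on accuracy.

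With $k$ classes, separation and sufficiency each impose one parity per cell of the confusion matrix. A practitioner who cannot have them all must choose among $4^{k^2}$ subsets, so a general rule is needed.

\paragraph{Contributions}
We give such a rule. A set of parities partitions the confusion matrix into blocks, which can be found in $O(k^2)$ time. The position of the blocks relative to the diagonal decides whether the set is compatible with accurate prediction, both for two given groups and for all populations at once. For example, with two groups, generic base rates and $k\ge3$, giving up \emph{one} of the $k(k-1)$ independent equations of equalized odds allows equal precision for \emph{every} class.

We describe all maximal sets that work for every population, construct a post-processing method for each, and prove matching bounds on its cost. We also treat the original notion of possibility, which ignores accuracy. It is intractable when the number of classes is part of the input. For two classes we classify its maximal sets among all ratio measures. Theorem~\ref{thm:main} collects these results.

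\section{Related Work}

\subsection{Fairness definitions beyond the binary case}

Barocas, Hardt and Narayanan \cite{bhn} organize group fairness around independence, separation and sufficiency. Hardt, Price and Srebro \cite{hardt} introduced equalized odds and its enforcement by randomized post-processing, which Putzel and Lee \cite{putzel} extended to several classes. Grazioso et al.\ \cite{grazioso} survey multi-class measures, including parity on the diagonal only and off the diagonal only, and study when the three full criteria exclude each other. Celis et al.\ \cite{celis} treat ratios of linear statistics as a general class of constraints for learning. Benger and Ligett \cite{benger} study optimal binary decisions under sufficiency.

\subsection{Prior work on combining fairness definitions}

The incompatibilities of Chouldechova \cite{chouldechova} and Kleinberg, Mullainathan and Raghavan \cite{kmr} were extended to further binary measures by Miconi \cite{miconi}. Kim, Chen and Talwalkar \cite{kim} write criteria as equations on confusion matrices and test particular combinations. Bell et al.\ \cite{bell} study approximate parity. Smola and Smola \cite{smola} show that no finite list of criteria implies all the others. Elzayn and Goldin \cite{elzayn} derive an accounting identity for calibrated scores and show that impossibility can fail for non-binary outcomes. Our identity~\eqref{eq:identity}, of which there is one per block, is in the spirit of theirs and of Chouldechova's.

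The closest work is \cite{dd23} and its journal version \cite{dd25}, from which we take the question and Definition~\ref{def:possible}. We know of no earlier classification of arbitrary sets of cellwise parities, or of arbitrary sets of ratio measures. Two of our tools are classical. The maximum argument in Section~\ref{sec:many} and its converse follow the theory of diagonal dominance, in particular Camion and Hoffman \cite{camion}. The picture of $2\times2$ tables as a tetrahedron containing a doubly ruled surface is due to Fienberg and Gilbert \cite{fienberg}.

\section{Maximal Combinations of Fairness Measures}

There are $k\ge2$ classes and $g\ge2$ groups. The confusion matrix of group $a$ has entries $M^a_{ij}=P(Y=i,\hat Y=j\mid A=a)$. We collect these into vectors indexed by the groups:
\[
m_{ij}=(M^a_{ij})_a\in\R^g,\qquad p_i=\sum_j m_{ij},\qquad q_j=\sum_i m_{ij}.
\]
The \emph{base rates} $p_i$ and the prediction rates $q_j$ are assumed positive. Inequalities between vectors are entrywise, and $x\parallel y$ means that $x$ is a real multiple of $y$.

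A \emph{measure} is a statistic of one confusion matrix. A \emph{solution} of a set $S$ of measures is a tuple $(M^a)_a$ on which each measure in $S$ takes the same value in all groups. It is \emph{positive} if all its entries are positive. Its \emph{error} is the largest misclassification rate of any group.

\begin{definition}[Possibility]\label{def:possible}
A set $S$ is \emph{possible} for $g$ groups if, for all base rates in a set of positive Lebesgue measure, there is a $C^1$ curve of positive solutions with these base rates along which every entry has non-zero derivative.
\end{definition}

This is the definition of \cite{dd23}, read as asking that the entries be positive and able to vary simultaneously. It allows useless classifiers, and it promises nothing about the base rates at hand. Our main results concern the following notions.

\begin{definition}[Attainability]
A set $S$ is \emph{attainable} at given base rates if it has positive solutions with these base rates and arbitrarily small error. It is \emph{guaranteed} if it is attainable at all base rates, for every number of groups.
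\end{definition}

Positivity excludes solutions that need some kind of error never to occur. It also makes solutions reachable. Suppose that $(M^a)$ is positive and that a classifier has confusion matrices $B^a$ close enough to the perfect ones. Then $K^a=(B^a)^{-1}M^a$ is a stochastic matrix, and relabelling the predictions in group $a$ according to $K^a$ produces $M^a$.

\subsection{The fairness measures and their blocks}

\begin{definition}[Elementary measures]
The $2k^2$ \emph{elementary measures} are
\[
R_{ij}=P(\hat Y=j\mid Y=i)\qquad\text{and}\qquad C_{ij}=P(Y=i\mid \hat Y=j).
\]
Separation consists of all $R_{ij}$ and sufficiency of all $C_{ij}$. The recall of class $i$ is $R_{ii}$ and its precision is $C_{ii}$.
\end{definition}

Until Section~\ref{sec:possible}, $S$ is a set of elementary measures. We call a row or a column a \emph{margin}. The total $n_v$ of a margin $v$ is $p_i$ for row $i$ and $q_j$ for column $j$. We say that $S$ \emph{fixes} the cell $(i,j)$ on its row if $R_{ij}\in S$, and on its column if $C_{ij}\in S$. Fixing a cell $c$ on $v$ imposes exactly $m_c\parallel n_v$.

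\begin{definition}[Blocks]
The \emph{remainder} $\rho(v)$ is the set of cells of $v$ that are not fixed on $v$. The \emph{blocks} of $S$ are the parts of the finest partition of the cells in which every remainder lies within one part.
\end{definition}

In other words, we merge overlapping remainders, and a cell fixed on both of its margins is a block by itself. Table~\ref{tab:blocks} gives examples.

A cell is \emph{free} if it is fixed on neither margin. The \emph{margins of a block} are those whose remainder is non-empty and lies in the block. They are connected to each other through free cells. A margin is a \emph{root} if its remainder contains its diagonal cell. It is \emph{inner} if its remainder is non-empty and it is not a root.

\begin{table}[ht]
\centering
\caption{The blocks of some familiar combinations.}\label{tab:blocks}
\begin{tabular}{|l|l|}\hline
Measures & Blocks\\\hline
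Separation & the $k$ columns\\
Sufficiency & the $k$ rows\\
Separation and sufficiency & the $k^2$ single cells\\
All recalls and precisions, $k\ge3$ & each diagonal cell; all other cells together\\
Separation and all precisions & each diagonal cell; the rest of each column\\\hline
\end{tabular}
\end{table}

\subsection{Combining measures block by block}

Once the totals $p$ and $q$ are given, the constraints on different blocks do not interact. A \emph{filling} of a block $P$ for these totals assigns a vector $m_c\in\R^g$ to each off-diagonal cell $c\in P$ so that
\begin{itemize}
\item[(F1)] $m_c\parallel n_v$ whenever $c$ is fixed on $v$;
\item[(F2)] $\sum_{c\in\rho(v)}m_c\parallel n_v$ for every inner margin $v$ of $P$.
\end{itemize}

\begin{lemma}\label{lem:fill}
Confusion matrices with totals $p,q$ solve $S$ if and only if their off-diagonal entries form a filling of every block.
\end{lemma}
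\begin{proof}
The off-diagonal measures of $S$ are (F1). Assume them, and let $v$ be a margin on which the diagonal cell is fixed. Then $n_v$ is the sum of the diagonal cell, the remainder, and multiples of $n_v$. So the diagonal cell is a multiple of $n_v$ exactly when the sum over the remainder is.
\end{proof}

Blocks that meet the diagonal can always be filled. For a margin $v$ of such a block, let its \emph{depth} $d(v)$ be the least number of free cells on a path from $v$ to a root. For inner $v$, put
\[
\iota(v)=\begin{cases}
1&\text{if $v$ is a column,}\\
2&\text{if $v$ is row $i$ and $C_{ij}\in S$ for some $j\ne i$,}\\
0&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:root}
Let $P$ be a block that meets the diagonal, and let $p_i\le\kappa p_j$ for all $i,j$. For every $q$, the block $P$ has a filling by linear combinations of the $p_i$ and $q_j$, with coefficients that depend only on $S$ and $\kappa$. When $q=p$, it satisfies $m_{ij}\ge2p_i$.
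\end{lemma}
\begin{proof}
If $P$ is a single cell, there is nothing to fill. Otherwise $P$ has a root, and none of its cells is fixed twice. For each inner margin $v$ of $P$, choose a free cell $c_v$ joining $v$ to a margin of depth $d(v)-1$, called its parent. The cells $c_v$ are distinct and off the diagonal.

On every other off-diagonal cell of $P$, put $m_{ij}=2\kappa q_j$ if $C_{ij}\in S$, and $m_{ij}=2p_i$ otherwise. Then, in order of decreasing depth, put
\begin{equation}\label{eq:tree}
t_v=2k\kappa^{\iota(v)}+\kappa\sum_{w\text{ child of }v}t_w,
\qquad
m_{c_v}=t_vn_v-\sum_{c\in\rho(v)\setminus\{c_v\}}m_c .
\end{equation}
This satisfies (F1) and (F2).

Let $q=p$ and induct in the same order. The last sum has fewer than $k$ terms. A term belonging to a child $w$ is at most $t_wn_w\le\kappa t_wn_v$, since the cells of $\rho(w)$ are positive. Every other term is at most $2\kappa^{\iota(v)}n_v$. Hence $m_{c_v}\ge2\kappa^{\iota(v)}n_v\ge2p_i$, where $i$ is the row of $c_v$. The cells not of the form $c_v$ satisfy the bound directly.
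\end{proof}

Each remaining block is tested by a linear program, obtained by setting $q=p$.

\begin{proposition}\label{prop:test}
Fix the base rates, and consider fillings with $q=p$.
\begin{itemize}
\item[(a)] If a block misses the diagonal and has no non-zero non-negative filling, then every solution with small enough error vanishes on it. In particular, $S$ is not attainable.
\item[(b)] Suppose that every block $P$ missing the diagonal has a positive filling, and that for each such $P$ the vectors $p_i,p_j$ with $(i,j)\in P$ span $\R^g$. Then $S$ is attainable.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Otherwise take solutions with error tending to zero, so that $q\to p$, and rescale their entries on the block to have sum one. A limit point is a non-zero non-negative filling.

(b) Let $P$ miss the diagonal. It is not a cell fixed twice, since a positive filling would then give $p_i\parallel p_j$, contrary to the spanning assumption. Take as unknowns a vector for each free cell, and a scalar $x_c$ with $m_c=x_cn_w$ for each cell $c$ fixed on a margin $w$. The fillings are the kernel of the linear map $A_q$ that sends the unknowns to the remainder sums in $\bigoplus_v\R^g/\R n_v$.

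We claim that $A_p$ is onto. A functional vanishing on its image is a family $(\phi_v)$ with $\phi_v(n_v)=0$ and two further properties. If $v,w$ share a free cell, then $\phi_v+\phi_w=0$. If a cell of $\rho(v)$ is fixed on $w$, then $\phi_v(n_w)=0$. By connectedness, every $\phi_v$ equals $\pm\phi$ for one functional $\phi$. This functional vanishes on $p_i$ and $p_j$ for all $(i,j)\in P$, so it is zero.

Thus $\ker A_q$ varies smoothly near $q=p$. Projecting the given filling onto it yields positive fillings that depend smoothly on $q$. Lemma~\ref{lem:root} does the same for the blocks that meet the diagonal. We now have positive vectors $m_{ij}(q)$ for all $i\ne j$. By the implicit function theorem, the equations
\begin{equation}\label{eq:assemble}
q_j=p_j+\varepsilon\sum_{i\ne j}\bigl(m_{ij}(q)-m_{ji}(q)\bigr),\qquad j=1,\dots,k,
\end{equation}
have a solution $q=p+O(\varepsilon)$ for small $\varepsilon>0$. Use $\varepsilon m_{ij}(q)$ as the off-diagonal entries, and choose the diagonal to make the row totals $p$. By \eqref{eq:assemble}, the column totals are $q$. By Lemma~\ref{lem:fill}, this is a positive solution with error $O(\varepsilon)$.
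\end{proof}

\subsection{Combining measures for two groups}

Let the groups be $a$ and $b$, and put $z_i=p^b_i/p^a_i$ and $y_j=q^b_j/q^a_j$. Assume that the $z_i$ are distinct, which for $k=2$ just says that the base rates differ. Number the classes so that $z_1<\dots<z_k$.

\begin{proposition}\label{prop:two}
The set $S$ is attainable if and only if no block lies strictly above or strictly below the diagonal.
\end{proposition}
\begin{proof}
Let $P$ be a block that misses the diagonal. Condition (F2) for a row $i$ and a column $j$ of $P$ reads
\begin{equation}\label{eq:rowcol}
\sum_{c\in\rho(\text{row }i)}(m^b_c-z_im^a_c)=0,
\qquad
\sum_{c\in\rho(\text{column }j)}(y_jm^a_c-m^b_c)=0 .
\end{equation}
A cell fixed on row $i$ has $m^b_c=z_im^a_c$, and a cell fixed on column $j$ has $m^b_c=y_jm^a_c$. Adding all the equations \eqref{eq:rowcol} therefore gives
\begin{equation}\label{eq:identity}
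\sum_{(i,j)\in P}(y_j-z_i)\,m^a_{ij}=0 .
\end{equation}
If $P$ is a cell fixed twice, \eqref{eq:identity} follows directly from (F1).

Now let $q=p$, so that $y=z$. If $P$ lies on one side of the diagonal, all coefficients in \eqref{eq:identity} have the same strict sign. A non-negative filling then vanishes in group $a$, and by (F1) and (F2) also in group $b$. Proposition~\ref{prop:test}(a) applies.

Suppose instead that $P$ has cells on both sides. By Stiemke's lemma \cite{stiemke}, a system $Ax=0$ has a positive solution unless some combination of the rows of $A$ is non-negative and non-zero. Use the unknowns from the proof of Proposition~\ref{prop:test}. Combine the equations \eqref{eq:rowcol} with multipliers $\lambda_i$ and $\mu_j$, and suppose that all resulting coefficients are non-negative. A free cell $(i,j)$ gives
\[
\lambda_i\ge\mu_j\qquad\text{and}\qquad \mu_jz_j\ge\lambda_iz_i .
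\]
These inequalities force $\lambda_i$ and $\mu_j$ to have the same sign, and they imply $\lambda_i(z_j-z_i)\ge0$. A fixed cell gives $\lambda_i(z_j-z_i)\ge0$ or $\mu_j(z_j-z_i)\ge0$.

By connectedness, all multipliers have one sign $s\in\{-1,0,1\}$, and $s(z_j-z_i)\ge0$ throughout $P$. Since $P$ has cells on both sides, $s=0$. So $P$ has a positive filling. Any two of the $p_i$ span $\R^2$, and Proposition~\ref{prop:test}(b) completes the proof.
\end{proof}

For $k=2$, equalized odds and predictive parity make the false positives a block, which is Chouldechova's conflict.

For $k\ge3$, take all precisions and all $R_{ij}$ except $R_{21}$ and $R_{2k}$. The sum of these two is still equal across groups, so only one equation of equalized odds is lost. The off-diagonal parts of columns $1$ and $k$ merge into one block, and every other column has cells on both sides of the diagonal. This set is therefore attainable whenever the $z_i$ are distinct. Here is an example, with each recall and each precision equal across groups:
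\[
M^a=\frac1{600}\begin{pmatrix}196&2&2\\6&188&6\\2&2&196\end{pmatrix},
\qquad
M^b=\frac1{600}\begin{pmatrix}98&1&1\\1&188&11\\3&3&294\end{pmatrix}.
\]

\subsection{Combining measures for many groups}\label{sec:many}

Call the base rates \emph{polarized} if there are class weights $\omega_i>0$ such that each class $i$ has a strict weighted majority in some group $h(i)$. This means $\omega_ip^{h(i)}_i>\sum_{j\ne i}\omega_jp^{h(i)}_j$. For $k=2$, all unequal base rates are polarized.

\begin{proposition}\label{prop:many}
The following are equivalent: $S$ is guaranteed; $S$ is attainable at some polarized base rates; every block of $S$ meets the diagonal.
\end{proposition}
\begin{proof}
The third statement implies the first by Proposition~\ref{prop:test}(b), and the first implies the second. Let $P$ be a block that misses the diagonal. We show that every non-negative filling of $P$ vanishes whenever
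\begin{equation}\label{eq:dom}
\omega_ip^{h(i)}_i>\sum_{j\ne i}\omega_jq^{h(i)}_j
\quad\text{and}\quad
\omega_iq^{h(i)}_i>\sum_{j\ne i}\omega_jp^{h(i)}_j
\qquad\text{for all }i.
\end{equation}
Polarized base rates satisfy \eqref{eq:dom} with $q=p$, so Proposition~\ref{prop:test}(a) then finishes the proof.

For a margin $v$ of class $i$, put $\tilde n_v=\omega_in_v$ and $h(v)=h(i)$. By \eqref{eq:dom}, in group $h(v)$ the value of $\tilde n_v$ exceeds the sum of the $\tilde n_w$ over all margins $w$ that cross $v$ off the diagonal.

If $P$ is a cell fixed on both $v$ and $w$, then $m_c=r\tilde n_v=s\tilde n_w$. Unless $m_c=0$, group $h(v)$ gives $r<s$ and group $h(w)$ gives $r>s$.

Otherwise write $\sum_{c\in\rho(v)}m_c=\tau_v\tilde n_v$ for each margin $v$ of $P$, and choose $v$ with the largest $\tau_v$. Let $c\in\rho(v)$, and let $w$ be its other margin. We claim that $m_c\le\tau_v\tilde n_w$. If $c$ is free, then $m_c\le\tau_w\tilde n_w$. If $c$ is fixed on $w$, then $m_c=x\tilde n_w\le\tau_v\tilde n_v$, and group $h(w)$ gives $x\le\tau_v$. Summing the claim over $\rho(v)$ yields $\tau_v\tilde n_v\le\tau_v\sum_w\tilde n_w$. In group $h(v)$, this forces $\tau_v=0$.
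\end{proof}

A set that is not guaranteed can fail badly. Take $k$ groups with $p^i_i=1-\theta$, and weights one. Then \eqref{eq:dom} only asks that $q^i_i>\theta$ for all $i$. So every positive solution has $q^i_i\le\theta$ for some $i$, and its accuracy in that group is at most $2\theta$.

The hypothesis of polarization is exactly the one under which blocks off the diagonal are always forced to vanish.

\begin{proposition}\label{prop:polar}
Solutions with equal recall and equal precision for every class, and with arbitrarily small non-zero error, exist if and only if the base rates are not polarized.
\end{proposition}
\begin{proof}
For this set, every off-diagonal cell lies in a block that misses the diagonal. The previous proof settles the polarized case.

Put $F_i(\omega)=\min_a\sum_{j\ne i}\omega_jp^a_j/p^a_i$. Brouwer's theorem, applied to the normalization of $F$ on the simplex, gives $F(\omega)=\lambda\omega$. Here $\omega>0$, because $\omega_i=0$ implies $F_i(\omega)>0$. If the base rates are not polarized, then $\lambda\ge1$.

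Divide a circle into arcs of lengths $\omega_1p^a_1,\dots,\omega_kp^a_k$. Since $\lambda\ge1$, no arc exceeds half the circle. Let $E^a_{ij}$ be the length of the part of arc $i$ that is antipodal to arc $j$. Then $E^a$ is symmetric, with zero diagonal and row sums $\omega_ip^a_i$. The confusion matrices with off-diagonal part $\varepsilon E^a$ have recall and precision $1-\varepsilon\omega_i$ for class $i$ in every group.
\end{proof}

To describe the maximal sets, let $G(S)$ be the graph whose vertices are the margins with non-empty remainder and whose edges are the off-diagonal free cells.

\begin{proposition}\label{prop:max}
A set $S$ is maximal among guaranteed sets of elementary measures if and only if
\begin{itemize}
\item[(i)] no off-diagonal cell is fixed twice;
\item[(ii)] $G(S)$ is a forest with exactly one root in each tree;
\item[(iii)] no remainder consists of a single cell.
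\end{itemize}
There are at least $2^{k(k-1)}$ such sets.
\end{proposition}
\begin{proof}
Both margins of a free diagonal cell are roots. So, by Proposition~\ref{prop:many}, $S$ is guaranteed exactly when (i) holds and every component of $G(S)$ contains a root.

Let $S$ be guaranteed. If $G(S)$ has a cycle, we can fix one of its cells on one margin. If a component has two roots, we can fix the diagonal cell on one of them. If a remainder is a single cell, its measure is already implied and can be added. Each change gives a larger guaranteed set, so (ii) and (iii) are necessary.

Conversely, assume (i)--(iii) and add a measure. By (iii), the vertices of $G(S)$ do not change. The new measure either violates (i), deletes an edge of a tree, or removes the only root of a tree. In each case the set is no longer guaranteed.

Finally, fix each off-diagonal cell on exactly one of its margins. These $2^{k(k-1)}$ sets are guaranteed, since all margins are roots. By (i), they extend to different maximal sets.
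\end{proof}

For $k=2$ there are exactly four maximal sets. They are separation, sufficiency, and, for each of the two classes, the measures in its row and its column. These are the elementary parts of four of the five maximal triples in \cite{dd23}.

\subsection{The accuracy cost of a combination}

Let $S$ be guaranteed. Consider any number of groups whose class imbalance is at most $\kappa\ge1$, in the sense that $p_i\le\kappa p_j$ for all $i,j$. Consider also any classifier, with confusion matrices $B^a$, whose recalls are all at least $1-\delta$. Let $E_S(\kappa,\delta)$ be the supremum, over these choices, of the infimal error of a positive solution $(B^aK^a)$ with each $K^a$ stochastic. The \emph{cost} of $S$ is the factor by which post-processing must inflate a small error:
\[
\Gamma_S(\kappa)=\limsup_{\delta\to0}E_S(\kappa,\delta)/\delta .
\]
Put $e(S)=0$ if $S$ contains no $C_{ij}$. Otherwise let $e(S)$ be the maximum of $1$ and the numbers $d(v)+\iota(v)-1$ over all inner margins $v$.

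\begin{proposition}\label{prop:cost}
For every guaranteed set, $\Gamma_S(\kappa)=\Theta(\kappa^{e(S)})$, with constants that depend only on $k$.
\end{proposition}

The upper bound comes from the construction \eqref{eq:tree}. The lower bound follows an error along free cells towards a root and shows that it grows by a factor of order $\kappa$ at each step. The proof is in Appendix~\ref{app:cost}.

Thus the subsets of separation are the only guaranteed sets whose cost is bounded independently of the imbalance. Sufficiency costs $\Theta(\kappa)$. For $k\ge3$, the cost reaches $\Theta(\kappa^{2k})$ when $G(S)$ is a path through all margins, from a single root column to a row with $\iota=2$.

\subsection{Combining measures without regard to accuracy}\label{sec:possible}

We return to Definition~\ref{def:possible}. Recall that $\exists\R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to the real solvability of systems of polynomial equations and inequalities.

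\begin{proposition}\label{prop:hard}
Given $k$ and a set of elementary measures, deciding whether it is possible is NP-hard for two groups, and $\exists\R$-hard for every fixed number $g\ge3$ of groups.
\end{proposition}

The idea is that one column can force a chosen base-rate vector into the cone spanned by $g$ others. Appendix~\ref{app:hard} gives the reduction. So, unless $\mathrm{NP}=\mathrm{coNP}$, no collection of impossibility theorems with short, efficiently checkable proofs covers all impossible sets.

For two classes, possibility can be classified even for an infinite supply of measures. A \emph{ratio measure} is a quotient $u/v$ of two linearly independent linear forms in $(TP,FN,FP,TN)$, with $v>0$ on positive matrices. Examples are the seven measures of \cite{dd23}, all $F$-scores, the Jaccard index and cost-weighted error rates.

View the positive matrices as an open tetrahedron $\Delta$ in real projective $3$-space. The \emph{axis} of $u/v$ is the line $u=v=0$. Two distinct matrices have the same value of $u/v$ exactly when the line through them meets the axis, so we identify a measure with its axis. The axes are precisely the lines that miss $\Delta$, since every such line lies in a plane that misses $\Delta$.

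The axis $L_0$ of the base rate joins $b_1=(0,0,1,-1)$ and $b_2=(1,-1,0,0)$. Call a line \emph{regular} if it meets $\Delta$ and misses $L_0$. A \emph{regulus} is one of the two families of lines on a smooth doubly ruled quadric. The following families are called \emph{admissible}:
\begin{itemize}
\item a regulus that contains a regular line, and whose opposite regulus contains at least three lines that miss $\Delta$;
\item the pencil of lines through a point $x$ in a plane $H$, where $H$ meets $\Delta$, contains neither $b_1$ nor $b_2$, and $x\notin\Delta\cup L_0$.
\end{itemize}
For a family $\cC$, let $\cC^*$ be the set of measures whose axis meets every line of $\cC$.

\begin{proposition}\label{prop:binary}
For two classes and any $g\ge2$, the maximal possible sets of ratio measures are exactly the sets $\cC^*$ with $\cC$ admissible. Every possible set is contained in one of them.
\end{proposition}

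The proof is in Appendix~\ref{app:binary}. Three of the triples in \cite{dd23} determine reguli. Their quadrics are the three ways of pairing the four cells, as Table~\ref{tab:quadrics} shows.

\begin{table}[ht]
\centering
\caption{Three maximal notions and the quadrics that contain their axes.}\label{tab:quadrics}
\begin{tabular}{|l|l|}\hline
Measures & Quadric\\\hline
Separation and demographic parity & $TP\cdot TN=FN\cdot FP$\\
Separation and equal accuracy & $TP\cdot FP=FN\cdot TN$\\
Sufficiency and equal accuracy & $TP\cdot FN=FP\cdot TN$\\\hline
\end{tabular}
\end{table}

\subsection{Integration of the results}

\begin{theorem}\label{thm:main}
Let $S$ be a set of elementary measures on any number of classes.
\begin{enumerate}
\item For two groups with base-rate ratios $z_1<\dots<z_k$, the set $S$ is attainable if and only if no block lies strictly on one side of the diagonal.
\item The set $S$ is attainable for all base rates and any number of groups if and only if every block meets the diagonal. The same condition decides attainability at any given polarized base rates. The maximal such sets are given by the rooted forests of Proposition~\ref{prop:max}.
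\item If every block meets the diagonal, the cost of imposing $S$ by post-processing at imbalance $\kappa$ is $\Theta(\kappa^{e(S)})$.
\item Deciding whether $S$ is possible is NP-hard for two groups and $\exists\R$-hard for each larger number of groups.
\end{enumerate}
For two classes and any number of groups, the maximal possible sets among all ratio measures correspond to the admissible reguli and pencils.
\end{theorem}
\begin{proof}
Part 1 is Proposition~\ref{prop:two}, and part 2 combines Propositions~\ref{prop:many} and~\ref{prop:max}. The remaining statements are Propositions~\ref{prop:cost}, \ref{prop:hard} and~\ref{prop:binary}.
\end{proof}

\section{Conclusion}

The conflict between separation and sufficiency can be located in the confusion matrix. Each block must balance the differences between the groups. A block that contains a diagonal cell can always do so. With two groups, a block can also do so by containing errors in both directions. With polarized groups, a block of errors alone cannot.

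Some questions remain. For three or more groups with given base rates that are not polarized, the two linear tests of Proposition~\ref{prop:test} leave a gap: a block may have only fillings with zero entries, or its classes may fail to span. Proposition~\ref{prop:cost} concerns the post-processing of predicted labels when the error is small, and access to features may lower the cost. Finally, the theorem shows which choices are available. Which errors should be compared by true class, and which by predicted class, depends on who is harmed by them.

\appendix

\section{The accuracy cost}\label{app:cost}

We prove Proposition~\ref{prop:cost}. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $k$.

\subsection{Upper bound}

Use the filling of Lemma~\ref{lem:root} in \eqref{eq:assemble}, with $\varepsilon=\delta$. This is a separate linear system for each group, and $p^a_i\ge1/(k\kappa)$. The $O$-terms below therefore depend only on $k$ and $\kappa$.

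Unrolling \eqref{eq:tree} gives
\[
t_v\lesssim\max_u\kappa^{\iota(u)+d(u)-d(v)}\le\kappa^{e(S)},
\]
where $u$ ranges over $v$ and its descendants. The coefficient $2\kappa$ is used only if $e(S)\ge1$. So the resulting solution $(M^a)$ has error $\lesssim\delta\kappa^{e(S)}$ for small $\delta$.

Let $D$ be the diagonal matrix of base rates of group $a$. Write $B^a=D(I+X)$ and $M^a=D(I+Z)$. The rows of $X$ and $Z$ sum to zero, so the rows of
\[
K^a=(I+X)^{-1}(I+Z)=I+Z-X+O(\delta^2)
\]
sum to one. Off the diagonal, $X_{ij}\le\delta$ and $Z_{ij}\ge2\delta-O(\delta^2)$. Hence $K^a$ is stochastic for small $\delta$, and $B^aK^a=M^a$.

\subsection{Lower bound}

Take $k$ groups, with $p^a_a=\kappa/(\kappa+k-1)$ and $p^a_i=1/(\kappa+k-1)$ for $i\ne a$. Put $B^a_{ij}=\delta p^a_i/k$ for $i\ne j$. Let $M^a=B^aK^a$ be a solution with error $E$. We may assume that $E\le\delta\kappa^{e(S)}$, since otherwise there is nothing to prove.

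As $\delta\to0$, we then have $K^a\to I$ and $q\to p$. For small $\delta$ this has two consequences. First, $M^a_{ij}\ge B^a_{ij}K^a_{jj}\ge B^a_{ij}/2$, so every off-diagonal cell $(i,j)$ has mass $\gtrsim\delta$ in group $i$. Second, a margin of class $i$ has total $\asymp1$ in group $i$, which we call its \emph{home group}, and total $\asymp1/\kappa$ in the other groups.

In particular, $E\gtrsim\delta$. This proves the bound for $\kappa$ below any constant depending on $k$, so let $\kappa$ be large. For inner $v$, write $\sum_{c\in\rho(v)}m_c=\tau_vn_v$. The home group of $v$ gives $E\gtrsim\tau_v$.

The first consequence gives $\tau_v\gtrsim\delta$ for an inner row and $\tau_v\gtrsim\delta\kappa$ for an inner column. If $C_{ij}\in S$ with $i\ne j$, then $m_{ij}=xq_j$ with $x\gtrsim\delta\kappa$, so this cell has mass $\gtrsim\delta\kappa$ in group $j$. Then $E\gtrsim\delta\kappa$, and row $i$, if it is inner, has $\tau_v\gtrsim\delta\kappa^2$. In all cases,
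\[
\tau_v\gtrsim\delta\kappa^{\iota(v)} .
\]

Now let $d(v)\ge2$. A cell of $\rho(v)$ that is fixed on $w$ satisfies $m_c=xn_w\le\tau_vn_v$. The home group of $w$ gives $x\lesssim\tau_v/\kappa$, so this cell has mass $\lesssim\tau_v/\kappa^2$ in the home group of $v$. The whole remainder has mass $\asymp\tau_v$ there. Hence some free cell of $\rho(v)$ has mass $\gtrsim\tau_v$ in that group. Its other margin $w$ is inner, with $d(w)\ge d(v)-1$ and $\tau_w\gtrsim\kappa\tau_v$.

Taking this step $d(v)-1$ times gives $E\gtrsim\delta\kappa^{\iota(v)+d(v)-1}$ for every inner $v$. Finally, if $S$ contains some $C_{ij}$, then it contains an off-diagonal one or has an inner column. Either way $E\gtrsim\delta\kappa$. \qed

\section{Hardness of possibility}\label{app:hard}

We prove Proposition~\ref{prop:hard}.

\subsection{Cone systems}

A \emph{cone system} on $n$ elements is a list of constraints $(s_j,T_j)$, $j=1,\dots,r$, with $|T_j|=g$ and $s_j\notin T_j$. It is \emph{solvable} if there are positive vectors $p_1,\dots,p_n\in\R^g$, any $g$ of them independent, such that each $p_{s_j}$ is a combination of the $p_i$, $i\in T_j$, with positive coefficients. Its solutions form an open set.

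Put $k=\max(n,r)+1$. For each $j\le r$, let $S$ contain $R_{ij}$ for $i\in T_j\cup\{s_j\}$, and $C_{ij}$ for $i\notin T_j$. We claim that $S$ is possible exactly when the system is solvable.

If $S$ is possible, it has a positive solution in which any $g$ of $p_1,\dots,p_n$ are independent, since the other base rates form a null set. The cell $(s_j,j)$ is fixed twice, so $q_j\parallel p_{s_j}$. The sum $\sum_{i\in T_j}m_{ij}$ is a positive multiple of $q_j$. It is also a positive combination of the $p_i$ with $i\in T_j$. So the system is solvable.

Conversely, scale a solution down and extend it to base rates for $k$ classes. All nearby base rates also solve the system. For any of them, write $p_{s_j}=\sum_{i\in T_j}\lambda_{ij}p_i$. For $j\le r$, put $m_{ij}=\varepsilon\lambda_{ij}p_i$ if $i\in T_j$, and $m_{ij}=\varepsilon p_{s_j}$ otherwise. For $r<j<k$, put $m_{ij}=\varepsilon p_i$. Let column $k$ complete the row totals. For small $\varepsilon>0$ this is a positive solution of $S$, and every entry has non-zero derivative in $\varepsilon$.

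\subsection{Two groups}

For $g=2$, a constraint says that the slope of one vector lies strictly between the slopes of two others. Solvability is thus the problem of finding a total order that satisfies given betweenness constraints. This problem is NP-complete \cite{opatrny}.

\subsection{Three or more groups}

Let $\chi$ be an alternating function with values $\pm1$ on the triples of distinct elements of a finite set. It is $\exists\R$-complete to decide whether $\chi$ gives the orientations of a set of points in the plane with no three collinear \cite{mnev,shor,matousek}.

Write $s\in\langle T\rangle$ for a constraint. For each pair $i<j$ and each third element $l$, introduce new elements $u^+_{ij},u^-_{ij},w_{ijl}$ and the constraints
\[
i\in\langle j,u^+_{ij},u^-_{ij}\rangle,\qquad
w_{ijl}\in\langle i,j,l\rangle,\qquad
w_{ijl}\in\langle i,j,u_{ij}^{\chi(i,j,l)}\rangle .
\]
Introduce three more elements, and require their cone to contain every original element. Finally, introduce $g-3$ \emph{apex} elements and append them to every set $T$.

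Suppose that this system is solvable. Passing to the quotient by the span of the apex vectors gives vectors in $\R^3$, any three independent, that satisfy the constraints without apexes. The first constraint puts $u^+_{ij}$ and $u^-_{ij}$ on opposite sides of the plane spanned by $p_i,p_j$. The other two put $p_l$ on the same side as $u_{ij}^{\chi(i,j,l)}$. Hence
\[
\chi(i,j,l)\,\operatorname{sign}\det(p_i,p_j,p_l)
\]
does not depend on $l$. It is symmetric in $i,j,l$, so it is constant. The original vectors lie inside the cone of three independent vectors, and can therefore be positively rescaled into one affine plane. After a reflection if necessary, these points realize $\chi$.

Conversely, take points that realize $\chi$. Place $u^+_{ij}$ and $u^-_{ij}$ on the positive and negative sides of the line $ij$, so that the triangle they form with $j$ contains $i$ in its interior. Place $w_{ijl}$ near the midpoint of $ij$, on the side of $l$. Enclose everything in a large triangle.

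Send each point $x$ to $(1,x,-|x|^2,\dots,-|x|^2)\in\R^g$, and send the apexes to the last $g-3$ unit vectors. Every constraint holds: the apex coefficients are positive because $-|x|^2$ is strictly concave. The generators of each cone are independent, so the constraints survive a small perturbation into general position. All the vectors lie in an open half-space, and an invertible linear map therefore takes them into the positive orthant. The system is solvable. \qed

\section{Combining ratio measures for two classes}\label{app:binary}

We prove Proposition~\ref{prop:binary}, using the following classical facts \cite{pottmann}. The lines that meet three pairwise skew lines form a regulus. The lines of a regulus are pairwise skew. A line that meets three of them meets all of them and belongs to the opposite regulus.

\subsection{Possibility in terms of lines}

Put $r=(TP+FN,\,FP+TN)$. A regular line has unique equations $TP=\xi\cdot r$ and $FP=\eta\cdot r$, with $\xi,\eta\in\R^2$. The first equation defines the plane spanned by the line and $b_1$. The second defines the plane spanned by the line and $b_2$.

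We claim that $S$ is possible if and only if there is a $C^1$ curve of regular lines that meet all axes of $S$, with $\xi'\ne0$ and $\eta'\ne0$ at some parameter.

If $S$ is possible, choose base rates from Definition~\ref{def:possible} that differ between the first two groups. The lines through the matrices of these groups form such a curve, since $TP$ and $FP$ have non-zero derivatives while $r$ is constant.

Conversely, the line at the given parameter contains a positive matrix for every base rate in an open interval. For all but at most two of these base rates, $\xi'\cdot r$ and $\eta'\cdot r$ are non-zero. Give each group such a base rate, and take its matrix on the moving line. This works for any $g$.

\subsection{Admissible families give possible sets}

The regular lines form a non-empty open subset of an admissible family. For a pencil, this holds because infinitely many of its lines meet $\Delta$ and only one meets $L_0$.

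If $\xi$ were constant on an interval, the corresponding lines would lie in one plane through $b_1$. This cannot happen in a regulus, whose lines are skew. It cannot happen in an admissible pencil, since $b_1\notin H$. The same holds for $\eta$. So $\xi'$ and $\eta'$ are both non-zero on a dense open set of regular lines, and $\cC^*$ is possible.

\subsection{Every possible set is contained in one of these}

Let $S$ be possible, and shorten its curve of lines so that $\xi$ and $\eta$ are injective.

Suppose that two of the lines meet in a point $x$ and span a plane $H$. Every axis passes through $x$ or lies in $H$, so it meets every line of the pencil $(x,H)$. The plane $H$ meets $\Delta$. It contains neither $b_1$ nor $b_2$, by injectivity. Also $x\notin L_0$. If $x\notin\Delta$, the pencil is admissible. If $x\in\Delta$, then all axes lie in $H$, and we may replace $x$ by any point of $H$ outside $\Delta\cup L_0$.

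Otherwise the lines of the curve are pairwise skew. The axes then lie in a regulus, so they are pairwise skew too. If there are at least three axes, the lines meeting three of them form an admissible regulus $\cC$ that contains the curve. Every other axis meets three lines of $\cC$, so $S\subseteq\cC^*$.

If there are fewer than three axes, fix a line $\ell$ of the curve. Choose a point of $\ell$ outside $\overline\Delta$ and outside the present axes. The lines through this point that miss $\overline\Delta$ form a non-empty open set, so one of them is skew to the present axes. Add it, and repeat until there are three axes. The lines meeting all three form a regulus $\cC$ that contains $\ell$. It is admissible, and $S\subseteq\cC^*$.

\subsection{Maximality}

For admissible $\cC$, the lines that meet every axis in $\cC^*$ are exactly the lines of $\cC$. For a regulus, this holds because $\cC^*$ contains three lines of the opposite regulus.

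For a pencil $(x,H)$, the axes lying in $H$ include a non-empty open set of lines of $H$, so they have no common point. A line that meets all of them therefore lies in $H$. Since $x\notin\Delta$, some plane through $x$ misses $\Delta$, and this plane contains an axis through $x$ that is not in $H$. A line in $H$ that meets this axis passes through $x$.

Consequently, if $\cC^*\subseteq\mathcal D^*$ for admissible $\cC$ and $\mathcal D$, then $\mathcal D\subseteq\cC$. No pencil or regulus properly contains another, so $\mathcal D=\cC$. Together with the two previous subsections, this proves the proposition. \qed

\end{document}
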